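\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem*{definition}{Definition}
\newtheorem*{assumption}{Assumption (local generators)}

\newcommand{\cegis}{\mathtt{CEGIS}}
\newcommand{\vote}{\mathtt{VOTE}}
\newcommand{\sat}{\mathtt{SAT}}
\newcommand{\enc}{\mathtt{enc}}
\newcommand{\dec}{\mathtt{dec}}

\title{Which Mistakes Are Good?\\[4pt]
\large Learning Polytopes over Logarithmically Wide Integers in Randomized\\
Polynomial Time from Lexicographically Minimal Counterexamples}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In counterexample-guided inductive synthesis ($\cegis$), a verifier refutes each wrong candidate with an input on which it fails. Jha and Seshia showed that minimal counterexamples do not change what can be synthesized in the limit, and asked whether they change the speed. We study the running time of synthesis for programs with linear guards over $d$ integer variables of $b$ bits. Candidates may be arbitrary circuits, and a call to the verifier counts as one step. We show that the answer depends on the order that defines minimality. From lexicographically minimal counterexamples, every conjunction of $s$ linear inequalities with arbitrary real coefficients can be learned exactly in expected time polynomial in $d$, $b$ and $s$, provided $b$ is at least a sufficiently large constant multiple of $\log(ds)$. The same holds for two-layer threshold networks whose output weights are integers of total magnitude $s$. With wider words, it holds for arbitrary Boolean logic over the guards. In contrast, if local pseudorandom generators with polynomial stretch exist, no polynomial-time engine learns these conjunctions from counterexamples of minimum Euclidean norm, even with membership queries.
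\end{abstract}

\section{Introduction}

Many synthesis tools alternate between an engine that proposes programs and a verifier that refutes them~\cite{sketch,JS17}. A wrong program usually fails on many inputs, and the designer of the verifier decides which one to report. Jha and Seshia~\cite{JS14} asked whether some of these mistakes are better than others. They proved that minimal counterexamples leave the power of synthesis in the limit unchanged, and they left the speed of convergence open.

On a finite candidate space, a count of rounds says little about speed if the engine has unlimited time and may propose any program. Proposing the majority vote of the surviving programs halves their number in each round, whatever the verifier does. We therefore ask whether good mistakes allow an \emph{efficient} engine to succeed where it otherwise cannot.

We study this question for integer programs with linear guards. The example in~\cite{JS14} is a rectangle in the integer plane. Its general form is the set of integer points in a polytope, that is, an intersection of halfspaces. Learning such sets in unbounded dimension is a central hard problem of learning theory. We compare two orders, both of which are suggested in~\cite{JS14}.

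\begin{itemize}
\item The \emph{lexicographic} order compares inputs one variable at a time. An optimizing solver produces these counterexamples by minimizing the variables in turn.
\item The \emph{radial} order compares inputs by their distance from the origin. On Boolean inputs it compares Hamming weights, as a maximum satisfiability solver would.
\end{itemize}

Inputs consist of $d$ integers of $b$ bits. As usual in exact learning, candidates may be arbitrary circuits and the verifier's own work is not counted. We prove two results.

\begin{enumerate}
\item \emph{Lexicographically minimal counterexamples give expected polynomial time when words are wide enough} (Theorem~\ref{thm:lex}). The target may be any majority vote of $W$ components, each consisting of $L$ linear guards with real coefficients and $L$ logic gates. The condition is $b\ge c_0L\log(2dLW)$ for an absolute constant $c_0$. The case $L=1$ covers polytopes and two-layer threshold networks with polynomially bounded integer output weights. There, logarithmic word length suffices. No margin, input distribution or membership query is needed.
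\item \emph{Radially minimal counterexamples do not give polynomial time, assuming local pseudorandom generators} (Theorem~\ref{thm:hard}). This holds already for polytopes, and even with membership queries. Under the same assumption, the factor $L$ in the word length cannot simply be dropped, whatever the order.
\end{enumerate}

Thus, under this assumption, good mistakes exist for a natural class of programs, and minimality alone does not make a mistake good.

\section{Motivating Example}

Suppose the target accepts a pair $(x,y)$ of $b$-bit integers when
\[
3x+5y\le 1000\quad\text{and}\quad 7x-2y\ge 40 .
\]
Let the verifier minimize $y$ first and then $x$. It refutes the empty program with $(6,0)$, the program $x\ge6$ with $(334,0)$, and the program $6\le x\le333$ with $(332,1)$.

The last answer says that some guard rejects $(332,1)$, but it does not say which. If the engine knew the value of every guard on every counterexample, it could learn the guards separately by linear programming. In high dimension, finding a good assignment of blame is a hard search problem.

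The same answer also certifies that the candidate is correct on the whole axis $y=0$. The engine can now negate its candidate at exactly those $x$ whose bits solve a search problem of its choice. The verifier returns a point on the axis if and only if that problem has a solution. A region that has been learned can thus be used as workspace.

The workspace is too small for a direct approach. After $k-1$ variables have been learned, it holds $(k-1)b$ bits. There are $2^{\Omega(k^2b)}$ different guards on $k$ variables~\cite{MT}, so the description of even one guard does not fit. We instead search over the values that a guard takes on the counterexamples seen so far. These values are determined by $k+1$ of the counterexamples, and after $t$ rounds it takes only $O(k\log t)$ bits to point to them. The main work is to show that searches of this size suffice for exact convergence in polynomially many rounds.

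\section{Related Work}

Our verifier is Angluin's equivalence oracle~\cite{Angluin}, which appears as a correctness query in~\cite{JS17}. The model of~\cite{JS14} instead combines subset queries with a stream of positive examples and restricts the engine's memory. For iterative learners of that kind, least counterexamples were also studied by Jain and Kinber~\cite{JK}.

Ibarra and Jiang~\cite{IJ} showed that deterministic finite automata can be learned in polynomial time from smallest counterexamples. Birkendorf, B\"oker and Simon~\cite{BBS} improved their bound. They also showed that logarithmically many smallest counterexamples suffice for any finite class if running time is ignored. Braverman et al.~\cite{BLMMN} recently obtained bounds linear in the Littlestone dimension for finite classes and all symmetric verifiers, again with no bound on running time.

Maass and Tur\'an~\cite{MT} learn a single halfspace on a grid in polynomial time from arbitrary counterexamples. Combinations of halfspaces have been treated in fixed dimension~\cite{BBK}, and with membership queries under a separation condition~\cite{KP}. From random examples, Alman, Patel and Servedio~\cite{APS} learn the intersection of two halfspaces in time $2^{\widetilde O(\sqrt d)}$. For an unbounded number of halfspaces, that problem is hard under cryptographic assumptions~\cite{KS,DV}. To our knowledge, no earlier algorithm learns polytopes in polynomial time from counterexamples alone when both the dimension and the number of facets grow.

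Our engine uses several known ideas. Bshouty et al.~\cite{BCGKT} learn circuits by sampling consistent hypotheses with an NP oracle and taking a majority. They also simulate that oracle by subset and superset queries. Their witnesses are whole hypotheses, which are too long for us. We use multiplicative weights~\cite{LW94}, with experts derived from the mistakes of an online learner as in~\cite{BPS}. Naming a halfspace by a few examples is sample compression~\cite{LW86}, and sampling with an NP oracle is due to~\cite{JVV,BGP}. The main new step is Lemma~\ref{lem:core}, where the number of witness bits depends only logarithmically on the precision $b$ and on the number of components.

Our lower bound combines the tree construction of Goldreich, Goldwasser and Micali~\cite{GGM} with the encoding of local generators by Daniely and Vardi~\cite{DV}. Placing a checkable computation in the input to make queries useless is an idea of Angluin and Kharitonov~\cite{AK}.

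\section{Notation}

We write $[n]=\{1,\dots,n\}$, and $\log$ has base two. The input space is $X=\{0,\dots,2^b-1\}^d$. For $1\le k\le d$, let
\[
X_k=\{x\in X: x_{k+1}=\dots=x_d=0\}.
\]
We identify $X_k$ with the $k$-dimensional grid. In the lexicographic order, $x_d$ is the most significant variable, so each $X_k$ is an initial segment. A \emph{radial order} is any total order on $X$ in which a point of smaller Euclidean norm comes first.

A \emph{guard} is a Boolean function $x\mapsto[\langle a,x\rangle\ge\theta]$ with real $a$ and $\theta$. The oracle $\sat_\lambda$ decides whether a Boolean circuit with at most $\lambda$ inputs is satisfiable. Only the number of inputs is restricted. Distances between distributions are total variation distances.

Besides polynomial-time linear programming, we use the following result of Maass and Tur\'an~\cite{MT}. There is a deterministic algorithm $\mathcal A$ that reads a sequence of labelled points of $X_k$ and maintains a guard with rational coefficients. It changes the guard only when the guard misclassifies the point just read. If some guard is consistent with all the labels, then $\mathcal A$ makes at most $\mu$ mistakes. Both $\mu$ and the time per point are bounded by fixed polynomials in $k$ and $b$.

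\section{Definitions}

We first define the target programs.

\begin{definition}
A \emph{component of size $L$} is a function $C(g_1(x),\dots,g_L(x))$, where the $g_j$ are guards and $C$ is a circuit with at most $L$ arbitrary two-input Boolean gates. The class $\vote(d,b,L,W)$ consists of the functions on $X$ that are the majority of an odd number, at most $W$, of such components. Repetitions are allowed.
\end{definition}

A component of size one is a guard, a negated guard or a constant. A conjunction of $s$ guards is the majority of those guards and $s-1$ copies of the constant $0$. Hence it lies in $\vote(d,b,1,2s-1)$. A two-layer threshold network $[\sum_j w_jg_j(x)\ge\theta]$ with integers $w_j$ and $\sum_j|w_j|\le s$ lies in $\vote(d,b,1,2s+1)$: take $|w_j|$ copies of $g_j$ or of its negation, and pad with constants. The case $W=1$ allows any logic over the guards.

\begin{definition}
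A \emph{verifier} for $f:X\to\{0,1\}$ receives a candidate $H$, given as a Boolean circuit on the bits of $x$. It returns $\bot$ if $H=f$, and otherwise a point $x$ with $H(x)\ne f(x)$. Its choice may depend on the whole interaction. It is \emph{minimal} for a total order if it always returns the least such point. It is \emph{staged} if, for every $k$, it returns a point of $X_k$ whenever $H$ and $f$ differ on $X_k$.
\end{definition}

The lexicographically minimal verifier is staged, and this is the only property of it that our engine needs. A counterexample $x$ reveals its label, since $f(x)=1-H(x)$.

\begin{definition}
An \emph{engine} is a randomized algorithm that receives $d,b,L,W$ and may call a verifier. It pays for writing each candidate and for reading the answer. It \emph{learns a class in polynomial time} if, for each target $f$ in the class, with probability at least $1/2$ it outputs a circuit equal to $f$ within time polynomial in $d,b,L,W$.
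\end{definition}

Only the lower bounds use the following standard cryptographic assumption~\cite{Goldreich,IKOS}.

\begin{assumption}
There are a constant $\kappa$ and maps $G:\{0,1\}^n\to\{0,1\}^{n^2}$, one for each $n$, with two properties. Every output bit depends on at most $\kappa$ input bits. No family of polynomial-size circuits distinguishes $G(z)$, for uniform $z$, from a uniform string with non-negligible advantage.
\end{assumption}

The exponent two is immaterial, because any stretch $n^{1+\varepsilon}$ can be increased to $n^2$ by a constant number of compositions.

\section{Main Result}

We give the engine for lexicographically minimal counterexamples first. We then show that radially minimal counterexamples cannot replace them.

\subsection{Synthesis Using Lexicographically Minimal Counterexamples}

\begin{theorem}\label{thm:lex}
There are an absolute constant $c_0$ and an engine with the following property. Let $d\ge2$ and
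\[
b\ge c_0\,L\log(2dLW).
\]
For every $f\in\vote(d,b,L,W)$ and every staged verifier for $f$, the engine halts in expected time polynomial in $d,b,L,W$. Its output always equals $f$, and is a majority of $O(dbW^2)$ components of size $L$.
\end{theorem}

We prove this using four lemmas. The first turns a learned region into a satisfiability oracle. The second samples with that oracle. The third gives short names to the behaviours of a guard. The fourth uses these names to learn one more variable.

\begin{lemma}\label{lem:sat}
Given a circuit $F$ that agrees with $f$ on $X_{k-1}$, a query to $\sat_{(k-1)b}$ can be answered with one call to a staged verifier.
\end{lemma}

\begin{proof}
Let $D$ be the query. Connect its inputs to distinct bits of $x_1,\dots,x_{k-1}$, and submit $F\oplus D$. On $X_{k-1}$, this candidate differs from $f$ exactly where $D$ is true. So the verifier returns a point of $X_{k-1}$ if and only if $D$ is satisfiable.
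\end{proof}

The next lemma is standard~\cite{JVV,BGP}. We include a proof to show that the number of inputs does not grow.

\begin{lemma}\label{lem:sample}
Let $D$ be a satisfiable circuit with $\lambda$ inputs, and let $0<\delta<1$. Using $\sat_\lambda$, one can output a solution of $D$ whose distribution is within $\delta$ of uniform, in time polynomial in $|D|$ and $1/\delta$.
\end{lemma}

\begin{proof}
Let $S$ be the set of solutions, and let $R$ be the least power of two with $R\ge4/\delta$. Solutions of a circuit can be listed by fixing inputs one at a time and excluding the solutions already found. This adds no inputs, and neither does conjoining affine equations over $\mathbb F_2$.

Under $j$ uniformly random affine equations, the points of $S$ survive pairwise independently. The number of survivors has mean $m_j=|S|2^{-j}$ and variance at most $m_j$. It is therefore positive with probability at most $m_j$, and zero with probability at most $1/m_j$. Draw $\lambda$ equations, and let $j$ be the largest number such that the first $j$ leave a survivor. Except with probability $2/R$, we have $|j-\lfloor\log|S|\rfloor|\le\log R$, and hence $1/R\le m_j\le2R$. Fix such a $j$, and put $K=2R^2$.

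A \emph{trial} draws $j$ fresh equations and lists up to $K+1$ survivors. If there are at most $K$, it draws $i\in[K]$ uniformly and outputs the $i$th survivor if one exists. In all other cases it fails. Given that $z$ survives, the expected number of other survivors is at most $2R$. By Markov's inequality, there are at least $K$ of them with probability at most $1/R$. So a trial outputs each $z\in S$ with probability between $(1-1/R)2^{-j}/K$ and $2^{-j}/K$.

A trial thus succeeds with probability at least $1/(2RK)$, and given success its output is within $1/R$ of uniform. Run $2R^2K$ trials and return the first output. If all fail, which has probability at most $e^{-R}\le1/R$, return the least solution. The total error is at most $4/R\le\delta$.
\end{proof}

Fix points $x^1,\dots,x^t\in X_k$. A \emph{pattern} is a string $(g(x^1),\dots,g(x^t))\in\{0,1\}^t$, where $g$ is a guard.

\begin{lemma}\label{lem:name}
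Let $t\le T$. Each pattern can be given a unique name of $(k+1)\lceil\log(2T+1)\rceil$ bits. Given the points and a string, one can decide in polynomial time whether the string is a name, and if so compute its pattern.
\end{lemma}

\begin{proof}
Put $\tilde x^i=(x^i,1)$. By shifting the threshold slightly and scaling, we see that $p$ is a pattern if and only if the system
\[
(2p_i-1)\langle a,\tilde x^i\rangle\ge1\qquad(i\in[t])
\]
has a solution $a\in\mathbb R^{k+1}$. Go through the inequalities in order, and replace each by an equation if the system stays feasible.

At the end, every solution $a$ of the equations solves the whole system. Otherwise, move from a solution of the whole system towards $a$. At the last feasible point, one of the remaining inequalities is tight. That inequality would have been replaced when its turn came.

Keep a maximal linearly independent subset of the equations, chosen greedily. It has the same solutions and at most $k+1$ members. Let $\enc(p)$ be the list of their pairs $(i,p_i)$, padded with blanks. This is the name of $p$.

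Given any such list, $\dec$ finds a solution $a$ of its equations and returns the pattern $([\langle a,\tilde x^i\rangle\ge0])_{i\le t}$. On a malformed or unsolvable list it uses $a=0$. Both maps are deterministic and run in polynomial time, and $\dec(\enc(p))=p$. A string $w$ is a name exactly when $\enc(\dec(w))=w$.
\end{proof}

We now come to the main lemma. It places no condition on the word length or on the verifier.

\begin{lemma}\label{lem:core}
There are an absolute constant $c_1$ and a randomized algorithm with the following property. Let $k\ge2$ and $f\in\vote(k,b,L,W)$. The algorithm uses an arbitrary verifier for $f$ and the oracle $\sat_\lambda$ with
\[
\lambda\le c_1Lk\log(2kbLW).
\]
It runs in time polynomial in $k,b,L,W$, and with probability at least $1/2$ it submits a candidate equal to $f$. Each candidate is a majority of $O(W^2(kb+\log(2LW)))$ components of size $L$.
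\end{lemma}

\begin{proof}
The algorithm weighs all the ways in which one component could have behaved on the counterexamples so far. Describe circuits with $L$ inputs and at most $L$ gates by strings of $\nu=O(L\log(2L))$ bits, in such a way that every string describes a circuit. Put
\[
\eta=\frac1{4W},\qquad \gamma=\frac{\eta^2}{4L},\qquad
T=\Bigl\lceil 2\eta^{-2}\bigl(\nu+L\mu\ln(1/\gamma)\bigr)\Bigr\rceil .
\]
Let $N$ be the least odd integer with $N\ge8\eta^{-2}(kb+\ln(2T+2))$.

\medskip\noindent\textbf{Weights.}
Let $x^1,\dots,x^t$ be the counterexamples received so far. An \emph{explanation} is a tuple $\tau=(C,p^1,\dots,p^L)$ of a circuit description and $L$ patterns on these points. For each $j$, run $\mathcal A$ on $x^1,\dots,x^t$ with the labels $p^j$, and let $\hat g_j$ be its final guard. Define
\begin{align*}
P_\tau&=C(\hat g_1,\dots,\hat g_L),\\
e(\tau)&=\text{the total number of mistakes in these $L$ runs},\\
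m(\tau)&=\bigl|\{i\le t: C(p^1_i,\dots,p^L_i)\ne f(x^i)\}\bigr|.
\end{align*}
Each $p^j$ is consistent with a guard, so $e(\tau)\le L\mu$. The \emph{weight} of $\tau$ is
\[
\omega(\tau)=\gamma^{e(\tau)}(1-\eta)^{m(\tau)} .
\]
Let $Z_t$ be the total weight of all explanations after $t$ counterexamples. Then $Z_0=2^\nu$.

\medskip\noindent\textbf{Update.}
For $t=0,1,\dots,T$, the algorithm draws $N$ independent explanations from a distribution within $\eta/4$ of $\omega/Z_t$. It submits the majority of their components $P_\tau$. It stops if the verifier returns $\bot$, and otherwise records the counterexample $x^{t+1}$.

\medskip\noindent\textbf{Sampling.}
By Lemma~\ref{lem:name}, each explanation has a unique name of
\[
\ell=\nu+L(k+1)\lceil\log(2T+1)\rceil
\]
bits. A circuit of polynomial size recognizes these names and computes their weights. The coefficients of the guards $\hat g_j$ are computed inside this circuit, so they take up no inputs.

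The weight has at most $(L\mu+1)(t+1)$ possible values. One query for each value finds the largest weight $\omega^*$ that occurs. Put $r=\ell+\lceil\log(8/\eta)\rceil$, and consider the pairs
\[
(\text{name of }\tau,\ i)\qquad\text{with}\qquad 0\le i<\lfloor2^r\omega(\tau)/\omega^*\rfloor .
\]
They are the solutions of a polynomial-size circuit with $\ell+r$ inputs. The numbers $2^r\omega(\tau)/\omega^*$ sum to at least $2^r$, and rounding them down removes less than $2^\ell$ in total. So the first coordinate of a uniform solution is within $2^{\ell-r}\le\eta/8$ of $\omega/Z_t$. Apply Lemma~\ref{lem:sample} with $\delta=\eta/8$. Since $T$ is polynomial in $k,b,L,W$, the running time is polynomial and $\ell+r=O(Lk\log(2kbLW))$.

\medskip\noindent\textbf{Progress.}
Let $q_t(x)$ be the fraction of the weight $Z_t$ carried by explanations with $P_\tau(x)\ne f(x)$. If $q_t(x)<1/2-\eta/2$, each sampled component is wrong at $x$ with probability less than $1/2-\eta/4$. By Hoeffding's inequality, the majority is then wrong at $x$ with probability at most $\exp(-N\eta^2/8)$, given the past. Take a union bound over the $2^{kb}$ points and the $T+1$ rounds. With probability at least $1/2$, every counterexample satisfies
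\begin{equation}\label{eq:q}
q_t(x^{t+1})\ge\frac12-\frac\eta2 ,
\end{equation}
however the verifier chooses it. Assume this from now on.

A prefix of a pattern is a pattern. So each explanation at time $t+1$ extends a unique explanation $\tau$ at time $t$ by a vector $u\in\{0,1\}^L$ of guard values at $x^{t+1}$. Let $\hat u=(\hat g_j(x^{t+1}))_{j\le L}$ be the vector predicted by $\tau$.

The extension by $\hat u$, if it is an explanation, causes no new mistake of $\mathcal A$. Its weight is $(1-\eta)\omega(\tau)$ if $P_\tau$ is wrong at $x^{t+1}$, and $\omega(\tau)$ otherwise. An extension at Hamming distance $i$ from $\hat u$ causes $i$ new mistakes and has weight at most $\gamma^i\omega(\tau)$. Hence the extensions with $u\ne\hat u$ have total weight at most
\[
\bigl((1+\gamma)^L-1\bigr)\omega(\tau)\le2L\gamma\,\omega(\tau)=\frac{\eta^2}{2}\,\omega(\tau).
\]
Summing over $\tau$ and using \eqref{eq:q} gives
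\[
Z_{t+1}\le Z_t\Bigl(1-\eta\, q_t(x^{t+1})+\frac{\eta^2}2\Bigr)\le Z_t\Bigl(1-\frac\eta2+\eta^2\Bigr).
\]
Therefore
\begin{equation}\label{eq:upper}
\ln Z_t\le\nu-t\Bigl(\frac\eta2-\eta^2\Bigr).
\end{equation}

\medskip\noindent\textbf{Convergence.}
At each point, the fraction of the target's components that disagree with $f$ is at most $1/2-1/(2W)=1/2-2\eta$. So some component disagrees with $f$ on at most $t(1/2-2\eta)$ of the points $x^1,\dots,x^t$. Its circuit and the patterns of its guards form an explanation. Thus
\[
Z_t\ge\gamma^{L\mu}(1-\eta)^{t(1/2-2\eta)}.
\]
Since $\ln(1-\eta)\ge-\eta-\eta^2$, this gives
\begin{equation}\label{eq:lower}
\ln Z_t\ge-L\mu\ln(1/\gamma)-t\Bigl(\frac\eta2-\frac{3\eta^2}2\Bigr).
\end{equation}
Together, \eqref{eq:upper} and \eqref{eq:lower} imply $t\eta^2/2\le\nu+L\mu\ln(1/\gamma)$, and so $t\le T$. There cannot be $T+1$ counterexamples, so one of the candidates equals $f$.
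\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lex}]
In stage $k$, the engine finds a circuit that agrees with $f$ on $X_k$. The staged verifier serves as a verifier for this restriction: an answer outside $X_k$ is read as $\bot$.

\medskip\noindent\textbf{Stage 1.}
Along $X_1$, each guard changes value at most once. So $f$ has at most $LW$ \emph{breakpoints}, meaning half-integers $\beta$ with $f(\beta-\frac12)\ne f(\beta+\frac12)$. The engine starts with the constant $0$. Afterwards it labels each point like the nearest counterexample received so far. If $f$ is constant on $X_1$, one counterexample suffices.

Otherwise, give each $x\in X_1$ a type. The type consists of a nearest breakpoint $\beta$, the side of $\beta$ on which $x$ lies, and the integer $j$ with $2^j\le|x-\beta|+\frac12<2^{j+1}$. Two points of this type are less than $2^j$ apart. Every point whose label differs from that of $x$ is at distance at least $2^j$ from $x$. So once a point has been received, all points of its type are labelled correctly from then on. The stage ends after at most $2bLW$ counterexamples.

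\medskip\noindent\textbf{Stage $k\ge2$.}
The restriction of $f$ to $X_k$ lies in $\vote(k,b,L,W)$. The previous stage and Lemma~\ref{lem:sat} provide $\sat_{(k-1)b}$. We check that this suffices for Lemma~\ref{lem:core}. Write $b=Lv$, so that $v\ge c_0\log(2dLW)\ge c_0$. For a sufficiently large $c_0$,
\[
\log(2kbLW)\le2\log(2dLW)+\log v\le\frac{2v}{c_0}+\log v\le\frac{v}{2c_1}.
\]
Hence $c_1Lk\log(2kbLW)\le kb/2\le(k-1)b$. The engine repeats the algorithm of Lemma~\ref{lem:core} until the verifier certifies a candidate on $X_k$. This takes at most two runs in expectation.

The candidate certified in stage $d$ equals $f$. It has $O(dbW^2)$ components, because $\log(2LW)\le b$.
\end{proof}

If the satisfiability queries are answered by exhaustive search, Lemma~\ref{lem:core} uses polynomially many rounds with any verifier. The difference between the two orders therefore lies in the time the engine needs.

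\subsection{Synthesis Using Radially Minimal Counterexamples}

The next theorem shows that the choice of order matters. Its second and third parts concern the word length and the form of the candidates.

\begin{theorem}\label{thm:hard}
Assume that local generators exist. Let $b=b(d)$ be any function with $1\le b\le d$. Let $\mathcal P$ be the class of conjunctions of at most $d^2$ guards on $X$ in which every variable has coefficient $0$, $1$ or $-1$. The following hold even if the engine may also ask for $f(x)$ at points $x\in X$ of its choice.
\begin{enumerate}
\item[(a)] For every family of radial orders, no engine learns $\mathcal P$ in polynomial time from minimal counterexamples.
\item[(b)] For every constant $c\ge1$ and every family of total orders, no engine learns all the classes $\vote(d,\lceil c\log L\rceil,L,1)$, $L\ge2$, in polynomial time from minimal counterexamples.
\item[(c)] Suppose candidates must have a representation from which their accepted points can be listed in lexicographic order with polynomial delay. Then no engine learns $\mathcal P$ in polynomial time from lexicographically minimal counterexamples.
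\end{enumerate}
\end{theorem}

Part (c) covers, for example, candidates that are decision trees or DNF formulas over the input bits. The proof places a long pseudorandom string near the origin, using only quadratically many constraints.

\begin{lemma}\label{lem:prg}
Assume that local generators exist, and fix an integer $h\ge1$. There are a constant $r\ge3$ and a pseudorandom generator $Y$, with seeds $z\in\{0,1\}^n$ and output bits $Y(z)_\alpha$ indexed by $\alpha\in[n]^{h+1}$, such that the following hold for large $n$.
\begin{enumerate}
\item[(i)] For each $z$, a circuit with $O(n^2)$ gates computes $Y(z)_\alpha$ from the indicator bits $[\alpha_i=j]$.
\item[(ii)] There are distinct points $x^\alpha\in\{0,1\}^{rn}$, independent of $z$, with exactly $r$ ones each. For each $z$, the set $\{x^\alpha:Y(z)_\alpha=1\}$ is the solution set of a CNF formula with at most $2rn^2$ clauses.
\end{enumerate}
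\end{lemma}

\begin{proof}
Split $G(z)$ into $n$ strings $G_1(z),\dots,G_n(z)$ of $n$ bits each. For $\alpha=(i_1,\dots,i_h,j)$, put
\[
z^0=z,\qquad z^m=G_{i_m}(z^{m-1})\quad(1\le m\le h),\qquad Y(z)_\alpha=z^h_j .
\]
All of $Y(z)$ is computed by a tree of polynomially many applications of $G$. Replace their outputs by uniform strings one at a time, level by level from the root. At each replacement the seed of that application is uniform and is used nowhere else. Each replacement therefore has negligible effect, and $Y$ is pseudorandom. Computing $G$ and selecting one of its $n$ parts takes $O(n^2)$ gates. Doing so $h$ times proves (i).

For (ii), view each output of $G$ as a predicate of exactly $\kappa$ inputs. Unfold the bit $z^h_j$ into a complete $\kappa$-ary tree of depth $h$. A node $u$ at depth $m$ stands for bit number $j_u$ of $z^{h-m}$, and the root has address $j$. An internal node $u$ computes a predicate $Q_u$ of its children. This predicate and the addresses of the children are determined by the pair $(i_{h-m},j_u)$, independently of $z$.

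Introduce a \emph{field} for each of $i_1,\dots,i_h$, for each address $j_u$, and for each predicate $Q_u$. The number $r$ of fields is a constant. For large $n$, every field takes values in $[n]$. Represent a field $\phi$ by $n$ Boolean variables $[\phi=1],\dots,[\phi=n]$. Let $x^\alpha$ represent the field values determined by $\alpha$. The formula has three groups of clauses.

The first group says that exactly one variable in each field is true. It has $r+r\binom n2$ clauses.

The second group concerns the fields other than $i_1,\dots,i_h,j$. Each of these is a fixed function of two other fields. For each pair of values of those two fields, one clause forces the correct value. This takes at most $rn^2$ clauses. The solutions of the first two groups are exactly the points $x^\alpha$.

The third group depends on $z$. Consider each choice of predicates $R_u$ at the internal nodes and bits $\beta_u$ at the leaves under which the tree evaluates to $0$. Add the clause
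\[
\bigvee_{u\text{ internal}}\neg[Q_u=R_u]\ \ \vee\ \bigvee_{u\text{ leaf}}\ \ \bigvee_{a\in[n]:\ z_a\ne\beta_u}[j_u=a].
\]
The point $x^\alpha$ falsifies this clause exactly when these are its actual predicates and leaf bits. So $x^\alpha$ satisfies the third group exactly when $Y(z)_\alpha=1$. This group has constant size, and the total is at most $2rn^2$ for large $n$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:hard}]
Suppose an engine succeeds within $(d+b+L+W)^a$ steps, where $a$ is a positive integer. Apply Lemma~\ref{lem:prg} with $h=4a$. In each case below, all four parameters are at most $n^3$ for large $n$. The engine then succeeds within $n^h$ steps.

\medskip\noindent\textbf{Targets.}
For (a) and (c), take $d=rn$ and the points $x^\alpha$ of the lemma. For (b), take $d=h+1$, $L=n^3$ and $x^\alpha=\alpha$. Given a string $y$ indexed by $[n]^{h+1}$, let $f_y$ accept exactly the points $x^\alpha$ with $y_\alpha=1$.

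If $y=Y(z)$, then $f_y$ belongs to the class in question. For (a) and (c), impose $x_i\le1$ for all $i$, and write each clause as a linear inequality. This gives at most $2rn^2+rn\le d^2$ guards of the required form. For (b), compute the indicator bits from the guards $[x_i\ge j]$, $j\in[n+1]$. Reject points outside $[n]^{h+1}$, and otherwise apply part (i) of the lemma.

\medskip\noindent\textbf{Simulation.}
Given $y$, run the engine on $f_y$ for $n^h$ steps. Membership queries are answered from $y$. Accept as soon as the engine submits or outputs an $H$ with $H(x^\alpha)=y_\alpha$ for all $\alpha$, and reject if this never happens. Every other candidate is wrong at some $x^\alpha$. We compute its least counterexample as follows.

In (a), it lies in the ball $\|x\|_2^2\le r$. The points of this ball have coordinate sum at most $r$, so there are at most $(d+1)^r$ of them. We hard-wire their order and test them in turn.

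In (b), all of $X$ has polynomial size, and we do the same.

In (c), we list the first $n^{h+1}+1$ points accepted by the candidate, or all of them if there are fewer. Either the list is complete, or it contains a point rejected by $f_y$. In both cases, comparing it with the points accepted by $f_y$ gives the least counterexample.

The simulation is therefore a randomized circuit of polynomial size.

\medskip\noindent\textbf{Distinguishing.}
If $y=Y(z)$, the simulation is faithful until it accepts, so it accepts with probability at least $1/2$. Acceptance implies that $y$ is determined by a description of at most $n^h$ bits. A uniform $y$ has $n^{h+1}$ bits, so it is accepted with probability at most $2^{n^h+1-n^{h+1}}$. Fixing the random bits of the simulation suitably gives a distinguisher for $Y$, a contradiction.
\end{proof}

Take $b=d$, for instance. By Theorem~\ref{thm:lex}, the class $\mathcal P$ can be learned in polynomial time from lexicographically minimal counterexamples. If local generators exist, the same class cannot be learned in polynomial time from radially minimal counterexamples, and hence not from arbitrary ones. For $b=1$, the proof gives the same lower bound for CNF formulas and counterexamples of minimum Hamming weight.

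\section{Discussion and Conclusion}

A minimal counterexample reports one error and also certifies that there is no earlier one. Under the lexicographic order, these certificates let the engine master the variables one at a time. When words are wide enough, the variables already mastered leave room for the search needed to master the next. Under the radial order, assuming local generators, the engine meets a hard problem among the first polynomially many inputs, before it has gained such room.

Our engine passes hard search problems to the verifier, so Theorem~\ref{thm:lex} does not bound the combined running time of the two. Verifying a polytope is already coNP-hard. Theorem~\ref{thm:hard}(c) shows, under its assumption, that an efficient engine cannot confine itself to candidates whose solutions are easy to list. Three questions remain.

\begin{itemize}
\item \emph{Short words.} Our result for polytopes needs logarithmic word length. We do not know whether intersections of arbitrary halfspaces over $\{0,1\}^d$ can be learned in polynomial time from lexicographically minimal counterexamples.
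\item \emph{Restricted candidates.} For a polytope, our engine outputs a two-layer threshold network, and its auxiliary candidates are general circuits. We do not know whether every candidate can be a polytope.
\item \emph{Deterministic engines.} Randomness is used only to approximate a weighted vote over explanations. It is open whether it can be removed.
\end{itemize}

\end{document}
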